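\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\def\P{{\mathsf P}}
\def\E{{\mathsf E}}
\allowdisplaybreaks

\begin{document}

\title{Correlated Sources over Broadcast Channels:\\ Beyond the Han--Costa Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A new single-letter sufficient condition is given for lossless transmission of correlated sources over a two-receiver discrete memoryless broadcast channel. It contains the condition of Han and Costa, as reformulated by Minero and Kim. For semideterministic channels, it shows that the sum capacity is the exact threshold for the joint entropy of sufficiently weakly dependent sources, provided that their entropies lie over the interior of the sum-rate face of the capacity region. For every deterministic channel with a connected, incomplete graph and every $k$, it admits an open set of sources that violate the $k$-letter extension of the Han--Costa condition. Ternary sources over the Blackwell channel already give such a set. A variable-length version strictly improves on the Han--Costa condition on every channel on which that condition improves on Gray--Wyner source coding followed by Marton coding. The proof couples source and channel letters along a sparse random graph and uses a second moment argument.
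\end{abstract}

\section{Introduction}

A sender observes $n$ independent drawings of a pair $S=(S_1,S_2)\sim q(s_1,s_2)$ and has $n$ uses of a discrete memoryless broadcast channel (DM-BC) $W(y_1,y_2|x)$. Receiver $j\in\{1,2\}$ must reproduce $S_j^n$ from $Y_j^n$. We call the source \emph{admissible} if the probability that either receiver errs can be made to vanish as $n\to\infty$.

The standard sufficient condition is that of Han and Costa~\cite{HC}, corrected by Kramer and Nair~\cite{KN}. Minero and Kim~\cite{MK} gave it an equivalent, simpler form that does not involve the common part of the sources. Necessary conditions appear in~\cite{GA,KLS,KC}. The problem is solved for the Gray--Wyner network~\cite{GW}, and for degraded source sets and more capable channels~\cite{KK,KLS}. It reduces to channel coding when the sources are conditionally independent given their common part~\cite{KC}. In all of these cases, separate source and channel coding is optimal.

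For independent sources, the Han--Costa condition reduces to Marton's inner bound~\cite{Marton}. Huang, Liu, and Liu~\cite{HLL} recently found a noisy channel on which the two-letter extension of that bound is strictly larger, so the condition is not necessary in general. Salek and Smith~\cite{SS} then described the capacity region through stationary auxiliary variables of unbounded size. Both works concern independent messages. They leave open how to exploit dependence between sources, even on deterministic channels, where Marton's bound is tight.

This paper gives a weaker sufficient condition (Theorem~\ref{main}). Over the interior of the sum-rate face of a semideterministic channel, it shows that sufficiently weakly dependent sources cost only their joint entropy (Theorem~\ref{exact}). The receivers thus gain all of $I(S_1;S_2)$, although the sources have no common part. On the Blackwell channel, among others, no fixed finite-letter extension of the Han--Costa condition yields this result (Theorem~\ref{strict}).

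The scheme of Han and Costa couples each source letter to one channel letter. We couple it to several further channel letters, chosen at random and shared with other source letters. The task is to show that this sharing creates only negligible dependence across time.

Several ingredients are borrowed. Local generation of one pair from copies of another is non-interactive simulation~\cite{Wit,KA}. Sparse generator matrices have been used in practical codes to preserve source correlation over broadcast channels~\cite{LDGM}. Cancelling the linear term of a second moment exponent is a device from random satisfiability~\cite{AP}, and our use of Riesz products follows Blei's proof of Grothendieck's inequality~\cite{Blei}.

Section II recalls the known condition. Section III states the new one and its consequences, and Section IV proves it. Section V discusses a variable-length version and the limits of the results. The remaining proofs are in the appendices. All alphabets are finite, logarithms are natural, and the marginals $q_1,q_2$ of $q$ are taken to be strictly positive.

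\section{The Han--Costa Condition}

We use the form given in~\cite[Theorem 2]{MK}.

\begin{thm}[\cite{HC,KN,MK}]\label{hc}
The source is admissible if, for some $p(u_0,u_1,u_2,x|s_1,s_2)$ and with $V_j=(U_j,S_j)$,
\begin{align}
H(S_1)&<I(U_0,V_1;Y_1)-I(U_0,U_1;S_2|S_1),\label{h1}\\
H(S_2)&<I(U_0,V_2;Y_2)-I(U_0,U_2;S_1|S_2),\label{h2}\\
H(S)&<I(U_0,V_1;Y_1)+I(V_2;Y_2|U_0)-I(V_1;V_2|U_0),\label{h3}\\
H(S)&<I(V_1;Y_1|U_0)+I(U_0,V_2;Y_2)-I(V_1;V_2|U_0),\label{h4}\\
H(S)&<I(U_0,V_1;Y_1)+I(U_0,V_2;Y_2)-I(V_1;V_2|U_0)-I(S;U_0).\label{h5}
\end{align}
\end{thm}

The \emph{$k$-letter Han--Costa condition} is this condition for the source $S^k$ and the product channel $W^k$.

Two classical regions will be needed. Marton's region $\mathcal M(W)$ is the closure of the set of nonnegative triples such that
\begin{equation}\label{mar}
\begin{aligned}
R_0+R_j&\le I(U_0,V_j;Y_j),\qquad j=1,2,\\
R_0+R_1+R_2&\le I(U_0,V_j;Y_j)+I(V_{3-j};Y_{3-j}|U_0)-I(V_1;V_2|U_0),\qquad j=1,2,\\
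2R_0+R_1+R_2&\le I(U_0,V_1;Y_1)+I(U_0,V_2;Y_2)-I(V_1;V_2|U_0)
\end{aligned}
\end{equation}
for some $p(u_0,v_1,v_2,x)$. It is contained in the capacity region for a common message of rate $R_0$ and private messages of rates $R_1,R_2$~\cite{Marton,GP,MK}. The Gray--Wyner region $\mathcal G(S)$ consists of the triples that dominate $(I(S;U),H(S_1|U),H(S_2|U))$ for some $U$. It is closed and convex, and $\mathcal G(S^k)=k\mathcal G(S)$~\cite{GW}.

Since $I(S;U_0)+H(S_j|U_0)=H(S_j)+I(U_0;S_{3-j}|S_j)$, inequalities \eqref{h1} and \eqref{h2} imply
\begin{equation}\label{gw}
I(S;U_0)+H(S_j|U_0)<I(U_0,V_j;Y_j),\qquad j=1,2.
\end{equation}

\section{A Weaker Sufficient Condition}

\begin{defn}\label{design}
A \emph{design} consists of:
\begin{itemize}
\item a pmf $p(u_0,u_1,u_2,x)$ and a pair $A=(A_1,A_2)$, called the \emph{carrier}, in which $A_j$ is a function of $(U_0,U_j)$;
\item a tuple $B=(B^{(1)},\dots,B^{(d)})$ of $d\ge0$ independent copies of $A$, independent of $(U_0,U_1,U_2,X)$, whose $j$th components form a tuple $B_j$;
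\item kernels $t_j(s_j|u_0,u_j,b_j)$, $j=1,2$.
\end{itemize}
The variables $S_1$, $S_2$, and $(Y_1,Y_2)$ are drawn through $t_1$, $t_2$, and $W$ with independent randomness. For a value $u$ of $U_0$ and a pmf $\pi$ on pairs of carrier values, put
\[
F_u(\pi)=\sum_{b,b'}\ \prod_{l=1}^d\pi(b^{(l)},b'^{(l)})\sum_{s:\,p(s|u)>0}\frac{p(s|u,b)\,p(s|u,b')}{p(s|u)},
\]
where the alphabets of $U_0$ and $A$ are restricted to their supports. The design is \emph{valid} for $q$ if:
\begin{itemize}
\item[(D1)] $S\sim q$;
\item[(D2)] $A$ is independent of $(U_0,S,B)$;
\item[(D3)] $\sum_u p(u)\log F_u(\pi)\le D(\pi\|p_A\times p_A)$ for every $\pi$ with both marginals equal to $p_A$.
\end{itemize}
\end{defn}

\begin{thm}\label{main}
The source is admissible if some valid design satisfies
\begin{align}
H(S_1)&<I(U_0,U_1;Y_1)-I(U_0,U_1,A,B;S_2|S_1),\label{n1}\\
H(S_2)&<I(U_0,U_2;Y_2)-I(U_0,U_2,A,B;S_1|S_2),\label{n2}\\
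H(S)&<I(U_0,U_1;Y_1)+I(U_2;Y_2|U_0)-I(U_1;U_2|U_0),\label{n3}\\
H(S)&<I(U_1;Y_1|U_0)+I(U_0,U_2;Y_2)-I(U_1;U_2|U_0),\label{n4}\\
H(S)&<I(U_0,U_1;Y_1)+I(U_0,U_2;Y_2)-I(U_1;U_2|U_0)-I(S;U_0).\label{n5}
\end{align}
\end{thm}

\emph{Remark 1:} Theorem~\ref{hc} is a special case. Take $d=0$ and a constant carrier, use $V_j$ in place of $U_j$, and let $t_j$ read $S_j$ from $V_j$. Then (D2) and (D3) are trivial, and \eqref{n1}--\eqref{n5} become \eqref{h1}--\eqref{h5}.

Valid designs can be built explicitly when the dependence is weak. For a real matrix $M$, let $\nu(M)$ be the least value of $\sum_m\lambda_m$ over all expansions $M=\sum_m\lambda_mx_my_m^{\top}$ with $\lambda_m\ge0$ and vectors $x_m,y_m$ with entries $\pm1$. This is the nuclear norm of communication complexity~\cite{LS}, and it bounds the modulus of every entry. We measure dependence by
\[
\nu_q=\nu(M_q),\qquad M_q(s_1,s_2)=\frac{q(s_1,s_2)}{q_1(s_1)q_2(s_2)}-1 .
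\]
This quantity is continuous in $q$ and vanishes exactly for independent sources.

Suppose that $A_1$ and $A_2$ are dependent. Let $\alpha$ be the smallest positive value of $p_A$. Choose zero-mean functions $f(A_1),g(A_2)$ with $\E[f(A_1)g(A_2)]=1$, let $\gamma\ge1$ bound $|f|$ and $|g|$, and set
\begin{equation}\label{const}
\beta=2\gamma^2+\gamma^4,\qquad \Gamma=100\beta^2 .
\end{equation}

\begin{thm}\label{weak}
For any DM-BC, fix $p(u_1,u_2,x)$ and dependent variables $A_1,A_2$, with $A_j$ a function of $U_j$. A source on any finite alphabets satisfies the condition of Theorem~\ref{main} if $\Gamma\nu_q\le\alpha(1-\alpha)$ and
\begin{align}
H(S_j)+\Gamma\nu_q&<I(U_j;Y_j),\qquad j=1,2,\label{w1}\\
H(S_1,S_2)&<I(U_1;Y_1)+I(U_2;Y_2)-I(U_1;U_2).\label{w2}
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Inequality \eqref{w2} carries no penalty term, and this leads to a conclusive result. Let the channel be \emph{semideterministic}, that is, let $Y_1$ be a function of $X$. Its private-message capacity region is the union over $p(v,x)$ of the sets $R_1\le H(Y_1)$, $R_2\le I(V;Y_2)$, $R_1+R_2\le H(Y_1|V)+I(V;Y_2)$~\cite{Marton,GP}. The sum capacity is
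\begin{equation}\label{cap}
C=\max_{p(v,x)}\ \bigl[H(Y_1|V)+I(V;Y_2)\bigr].
\end{equation}
Let $r_-=\inf H(Y_1|V)$ and $r_+=\sup H(Y_1)$, both taken over the maximizers. The sum-rate face is the segment $\{(r,C-r):r_-\le r\le r_+\}$.

\begin{thm}\label{exact}
On a semideterministic channel, every admissible source has $H(S_1,S_2)\le C$. Conversely, for every compact interval $J\subset(r_-,r_+)$ there is a $\nu_0>0$, independent of the source alphabets, such that every source with
\[
H(S_1)\in J,\qquad \nu_q\le\nu_0,\qquad H(S_1,S_2)<C
\]
satisfies the condition of Theorem~\ref{main} and is therefore admissible.
\end{thm}

The first assertion is known~\cite{KLS,KC}. The next theorem shows that the second goes beyond every fixed finite-letter form of Theorem~\ref{hc}. The \emph{graph} of a deterministic channel is the bipartite graph whose edges are the possible output pairs $(y_1,y_2)$.

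\begin{thm}\label{strict}
Consider a semideterministic channel whose capacity region contains no triple with $R_0>0$ and $R_0+R_1+R_2=C$.
\begin{itemize}
\item[a)] Let $q^*$ have entropy $C$ and matrix rank greater than $|\mathcal Y_1|$. For every $k$, all sources in some neighborhood of $q^*$ violate the $k$-letter Han--Costa condition.
\item[b)] Suppose also that $r_-<r_+$, and let $m>|\mathcal Y_1|$ be an integer with $\log m\ge C$. There is a strictly positive $m\times m$ pmf $q^*$ with the following property. For every $k$, each neighborhood of $q^*$ contains a nonempty open set of sources that satisfy the condition of Theorem~\ref{main} and violate the $k$-letter Han--Costa condition.
\end{itemize}
Both hypotheses on the channel hold for every deterministic channel whose graph is connected and not complete bipartite.
\end{thm}
\begin{IEEEproof}[Proofs of Theorems~\ref{exact} and~\ref{strict}]
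See Appendix C.
\end{IEEEproof}

\emph{Remark 2:} The Blackwell channel has output pairs $(0,0)$, $(0,1)$, and $(1,0)$, so $C=\log3$. The uniform input with $V=Y_2$ shows that $(r_-,r_+)$ contains $(\frac23\log2,\,h)$, where $h=\log3-\frac23\log2$. Theorem~\ref{strict}b) applies with $m=3$.

The method also reaches strongly dependent sources if some dependence in the channel is left unused.

\begin{prop}\label{strong}
Suppose that a valid design for $q^\circ$ has $d=0$, constant $U_0$, strictly positive kernels, and dependent $A_1,A_2$, and that it satisfies \eqref{n1} and \eqref{n2}. Then every source sufficiently close to $q^\circ$ that satisfies \eqref{w2} satisfies the condition of Theorem~\ref{main}.
\end{prop}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\emph{Remark 3:} Take $m+1$ Blackwell channels in parallel, with uniform input and $U_j=Y_j$, and let the last output pair be the carrier. Let $S_j$ consist of the first $m$ bits of $Y_j$, each flipped independently with probability $\delta>0$, and an independent ternary letter of full support. Give the two ternary letters equal entropies, chosen so that $H(S)=C=(m+1)\log3$. As $\delta\to0$, both \eqref{n1} and \eqref{n2} tend to the true inequality $mh+\frac12\log3<(m+1)h$, while $I(S_1;S_2)\to m(2h-\log3)$. For small $\delta$, therefore, $C$ is the exact threshold for $H(S)$ on a full neighborhood of a source whose mutual information grows linearly in $m$.

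\section{Proof of Theorem~\ref{main}}

We generate an imitation $\hat S^n$ of the source from $n$ independent channel letters and couple it to the true source. Theorem~\ref{hc} is then applied to the resulting block.

\emph{Wiring}: Draw $n$ independent copies of $(U_0,U_1,U_2,X,Y_1,Y_2)$, and write $U_0(i),A(i)$, and so on, for the $i$th copy. A \emph{wiring} is a map $w:[1:n]\times[1:d]\to[1:n]$. It defines
\[
B(i)=\bigl(A(w(i,1)),\dots,A(w(i,d))\bigr).
\]
Draw $\hat S_j(i)$ from $t_j(\cdot|U_0(i),U_j(i),B_j(i))$, with independent randomness for all $i$ and $j$. Thus $\hat S_j^n$ is a randomized function of $(U_0^n,U_j^n)$ alone. Call $i$ \emph{regular} if $i,w(i,1),\dots,w(i,d)$ are distinct.

\begin{lem}\label{dec}
For a valid design, there is a sequence of wirings with $o(n)$ irregular indices and
\[
D\bigl(P_{U_0^n,\hat S^n}\,\big\|\,p_{U_0,S}^{\,n}\bigr)=o(n).
\]
\end{lem}
\begin{IEEEproof}
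See Appendix A.
\end{IEEEproof}

\emph{Coupling}: Fix these wirings. By Marton's transportation inequality~\cite{Marton96}, a law $P$ and a product law $Q$ on $n$ letters have a coupling under which the expected fraction of differing letters is at most $\sqrt{D(P\|Q)/(2n)}$. Hence we can generate from $(U_0^n,\hat S^n)$, using fresh randomness, a pair $(\tilde U_0^n,S^n)\sim p_{U_0,S}^{\,n}$ that differs from it in $o(n)$ positions on average.

By Fano's inequality, exchanging $\hat S_j^n$ with $S_j^n$, or $U_0^n$ with $\tilde U_0^n$, changes any joint entropy by $o(n)$. In particular,
\begin{equation}\label{e0}
I(\hat S^n;U_0^n)=nI(S;U_0)+o(n),\qquad H(\hat S_2^n|\hat S_1^n)=nH(S_2|S_1)+o(n).
\end{equation}
We have $S^n\sim q^n$, and $(S^n,U_0^n,U_1^n,U_2^n)\to X^n\to(Y_1^n,Y_2^n)$ is a Markov chain. So $(U_0^n,U_1^n,U_2^n)$ are legitimate auxiliary variables for the $n$-letter Han--Costa condition. Its terms may be evaluated with $\hat S^n$ in place of $S^n$, at a cost of $o(n)$.

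\emph{Evaluation}: The channel letters are independent and the two imitations are generated locally. Therefore
\begin{equation}\label{e1}
\begin{aligned}
I(U_0^n,U_j^n,\hat S_j^n;Y_j^n)&=nI(U_0,U_j;Y_j),\\
I(U_j^n,\hat S_j^n;Y_j^n|U_0^n)&=nI(U_j;Y_j|U_0),\\
I(U_1^n,\hat S_1^n;U_2^n,\hat S_2^n|U_0^n)&=nI(U_1;U_2|U_0).
\end{aligned}
\end{equation}
Given $(U_0^n,U_1^n,A^n)$, the letters $\hat S_2(i)$ are independent. Each regular index contributes $H(S_2|U_0,U_1,A,B)=H(S_2|U_0,U_1,A,B,S_1)$ to their conditional entropy. Consequently,
\begin{align}
I(U_0^n,U_1^n;\hat S_2^n|\hat S_1^n)
&=H(\hat S_2^n|\hat S_1^n)-H(\hat S_2^n|U_0^n,U_1^n)\nonumber\\
&\le H(\hat S_2^n|\hat S_1^n)-H(\hat S_2^n|U_0^n,U_1^n,A^n)\nonumber\\
&\le nI(U_0,U_1,A,B;S_2|S_1)+o(n).\label{e2}
\end{align}
The same bound holds with the receivers exchanged. By \eqref{e0}--\eqref{e2}, the strict inequalities \eqref{n1}--\eqref{n5} imply all five $n$-letter Han--Costa inequalities for large $n$, with a margin linear in $n$.

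\emph{Coding}: Append one independent source letter to $S^n$. This changes each term by $O(1)$. For a fixed large $n$, Theorem~\ref{hc} thus shows that $S^{n+1}$ is admissible for $W^n$. To send $N$ source letters, pad them to $\lceil N/(n+1)\rceil$ blocks. This takes $n\lceil N/(n+1)\rceil\le N$ channel uses for all large $N$, and the proof is complete.

\section{Discussion}

Letter-by-letter coupling has a second limitation: it gives every source letter the same number of channel uses. In a \emph{variable-length design}, $U_0$ determines an integer $\ell\ge0$ with $\E\ell\le1$. The input $X$ is a word of length $\ell$, and $Y_1,Y_2$ are the outputs of $\ell$ channel uses. The rest of Definition~\ref{design} is unchanged.

For a source $T=(T_1,T_2)$, let $T^{[L]}$ be the source that equals $(T_1^L,T_2^L)$ with probability $1/L$ and a pair of blanks otherwise.

\begin{thm}\label{var}
a) Theorem~\ref{main} holds for variable-length designs, with each $I(U_0,U_j;Y_j)$ replaced by $I(U_0,U_j;Y_j|\ell)$.

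b) If $T$ satisfies the Han--Costa condition for $W$, then $T^{[L]}$ satisfies the condition in a) for all large $L$.

c) Let $H(T_1),H(T_2)>0$, and suppose that $k\mathcal G(T)\cap\mathcal M(W^m)=\emptyset$ for some $k,m\ge1$. Then, for all large $L$, the source formed by $k$ letters of $T^{[L]}$ violates the Han--Costa condition for $W^m$.
\end{thm}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

Take $k=m=1$. If the Han--Costa condition admits any source $T$ with $\mathcal G(T)\cap\mathcal M(W)=\emptyset$, then the variable-length condition is strictly weaker on that same channel. (Both components of such a $T$ are nonconstant, since otherwise a point-to-point code would serve.) Thus the Han--Costa condition can be necessary for all sources only on channels where it gains nothing over separation.

The general problem is not solved here. We have no bound on $d$ or on the auxiliary alphabets in Theorem~\ref{main}, and we do not claim that its condition is necessary. Section IV shows that each source it admits satisfies some $k$-letter Han--Costa condition. The content of Theorem~\ref{strict} is that $k$ cannot be bounded, even for one channel and fixed source alphabets. Theorem~\ref{exact} leaves open the case $H(S)=C$ and the boundary outside the interior of the sum-rate face. Finally, our constants are crude. For the Blackwell channel with $A=(Y_1,Y_2)$, $f=3A_1-1$, and $g=1-3A_2$, we have $\Gamma=57600$, so Theorem~\ref{weak} covers $\nu_q$ of order $10^{-6}$.

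\appendices

\section{Proof of Lemma~\ref{dec}}

Choose all $w(i,l)$ independently and uniformly. The expected number of irregular indices is at most $\binom{d+1}{2}$. It suffices to show that the expected divergence is $o(n)$, for then some wiring makes the sum of these two nonnegative quantities $o(n)$.

The sequence $U_0^n$ has the required product law, and by (D2) it is independent of $A^n$. Given $(U_0^n,A^n)=(u^n,a^n)$ and $w$, the letters $\hat S(i)$ are independent. Their laws are $p(s|u(i),a(i),b(i))=p(s|u(i),b(i))$, again by (D2).

Put $Q(s^n)=\prod_ip(s(i)|u(i))$. Every possible value of $\hat S^n$ given $u^n$ has $Q(s^n)\ge e^{-cn}$, where $e^{-c}$ is the smallest positive $p(s|u)$. Any law on these values therefore has divergence at most $cn$ from $Q$.

Call $u^n$ or $a^n$ typical if its type is within $n^{-1/4}$ of the corresponding pmf in every entry. Atypical sequences have probability $o(1)$. By convexity of divergence, they contribute $o(n)$. It remains to bound $\E_wD(P_w\|Q)$ uniformly over typical $u^n$, where $P_w$ is the law of $\hat S^n$ given $u^n$ and given that $A^n$ is typical. Jensen's inequality, used twice, gives
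\begin{equation}\label{jen}
\E_wD(P_w\|Q)\le\log\E_w\sum_{s^n}\frac{P_w(s^n)^2}{Q(s^n)}.
\end{equation}

Expand the square using two independent typical carrier sequences $a^n,a'^n$, and let $\pi$ be their joint type. Under the random wiring, the $nd$ pairs $(a(w(i,l)),a'(w(i,l)))$ are independent with law $\pi$. The contribution of $(a^n,a'^n)$, averaged over $w$, is thus $\prod_iF_{u(i)}(\pi)$.

Before conditioning on typicality, the joint type $\pi$ has probability at most $e^{-nD(\pi\|p_A\times p_A)}$, and there are polynomially many types. Hence the right side of \eqref{jen} is at most $n\log\max G(r,\pi)+O(\log n)$, where
\[
G(r,\pi)=e^{-D(\pi\|p_A\times p_A)}\prod_uF_u(\pi)^{r(u)}.
\]
The maximum is over pmfs $r$ within $n^{-1/4}$ of $p_{U_0}$ and pmfs $\pi$ with marginals within $n^{-1/4}$ of $p_A$. The function $G$ is continuous wherever $r$ is strictly positive. By (D3), $G\le1$ when $r=p_{U_0}$ and both marginals equal $p_A$. Compactness gives $\max G\le1+o(1)$, which proves the lemma.

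\section{Proofs of Theorem~\ref{weak} and Proposition~\ref{strong}}

In this appendix $U_0$ is constant, and $A_1,A_2$ are dependent. We first give a simple test for (D3). Write
\[
h_s(b)=\frac{p(s|b)}{q(s)}-1,\qquad
\chi^2=\sum_sq(s)\,\E h_s(B)^2=\sum_s\frac{\operatorname{Var}p(s|B)}{q(s)}.
\]

\begin{lem}\label{test}
If $S$ is independent of each single $B^{(l)}$ and $\chi^2\le\alpha(1-\alpha)$, then (D3) holds.
\end{lem}
\begin{IEEEproof}
Let $(A,A')\sim\pi$ have both marginals $p_A$. The operator $\mathsf T\xi(a)=\E[\xi(A')|A=a]$ on $L^2(p_A)$ fixes constants and preserves the subspace of zero-mean functions. Let $\rho\le1$ be its norm on that subspace.

The space $L^2(p_A^d)$ is an orthogonal sum of tensor product spaces indexed by $I\subseteq[1:d]$, with zero-mean factors in $I$ and constant factors elsewhere. The operator $\mathsf T^{\otimes d}$ preserves each summand and has norm $\rho^{|I|}$ on it. By the independence hypothesis, $h_s$ has no component with $|I|\le1$. Hence
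\[
F(\pi)=1+\sum_sq(s)\langle h_s,\mathsf T^{\otimes d}h_s\rangle\le1+\rho^2\chi^2 .
\]

Next choose $\xi,\xi'$ of zero mean and unit variance with $\E_\pi[\xi(A)\xi'(A')]=\rho$. Both are bounded by $\alpha^{-1/2}$, so $Z=\alpha\rho\,\xi(A)\xi'(A')$ satisfies $|Z|\le1$. The variational formula for divergence and the bound $e^Z\le1+Z+Z^2$ give
\[
D(\pi\|p_A\times p_A)\ge\E_\pi Z-\log\E_{p_A\times p_A}e^Z\ge\alpha\rho^2-\alpha^2\rho^2\ge\rho^2\chi^2\ge\log F(\pi).
\]
\end{IEEEproof}

We now construct functions whose correlation is unaffected by revealing any one copy of the carrier. Say that $\Phi(s_1,B_1)$ and $\Psi(s_2,B_2)$, defined on some number $d\ge1$ of copies, \emph{represent} a matrix $M$ if, for all $s_1,s_2$, and $l$,
\begin{equation}\label{rep}
\E[\Phi|B^{(l)}]=\E[\Psi|B^{(l)}]=0,\qquad \E[\Phi\Psi|B^{(l)}]=M(s_1,s_2).
\end{equation}

\begin{lem}\label{riesz}
Every matrix $M$ has a representation with $|\Phi|,|\Psi|\le2\beta\sqrt{\nu(M)}$. If $\mu_1^\top M=0$ and $M\mu_2=0$ for pmfs $\mu_1,\mu_2$, it has one with $|\Phi|,|\Psi|\le4\beta\sqrt{\nu(M)}$ and
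\[
\sum_{s_1}\mu_1(s_1)\Phi(s_1,\cdot)=\sum_{s_2}\mu_2(s_2)\Psi(s_2,\cdot)=0 .
\]
\end{lem}
\begin{IEEEproof}
On four copies of the carrier, let $f_l,g_l$ be the values of $f,g$ at the $l$th copy. Define
\[
\phi=f_1f_2+f_3f_4+f_1f_2f_3f_4,\qquad \psi=g_1g_2+g_3g_4-g_1g_2g_3g_4 .
\]
Both are bounded by $\beta$ and have zero mean given any one copy. In $\phi\psi$, a product of monomials with different index sets has at least two indices that occur only once. It therefore has zero mean given $B^{(l)}$. The other three products give
\[
\E[\phi\psi|B^{(l)}]=f_lg_l+1-f_lg_l=1 .
\]
Thus $(x(s_1)\phi,\,y(s_2)\psi)$ represents $xy^\top$.

Let $N(M)$ be the infimum of $\max(\|\Phi\|_\infty,\|\Psi\|_\infty)$ over all representations of $M$. Scaling gives $N(cM)=\sqrt{|c|}\,N(M)$. Adding representations on disjoint sets of copies gives $N(M+M')\le N(M)+N(M')$. For a fixed matrix size there are finitely many sign matrices $xy^\top$, so $K=\sup_{\nu(M)\le1}N(M)$ is finite.

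Put $\theta=\beta^{-2}\le1/9$, and let $M=\sum_m\lambda_mx_my_m^\top$ with $\sum_m\lambda_m\le\theta$. Take versions $(\phi_m,\psi_m)$ of $(\phi,\psi)$ on disjoint groups of four copies, and set
\[
\Phi=\operatorname{Im}\prod_m\bigl(1+\mathrm i\sqrt{\lambda_m}\,x_m(s_1)\phi_m\bigr),\qquad
\Psi=\operatorname{Im}\prod_m\bigl(1+\mathrm i\sqrt{\lambda_m}\,y_m(s_2)\psi_m\bigr).
\]
Both are bounded by $\prod_m(1+\lambda_m\beta^2)^{1/2}\le\sqrt e$. The groups remain independent given $B^{(l)}$. Hence $\prod_{m\in I}\phi_m\prod_{m\in I'}\psi_m$ has conditional mean $1$ if $I=I'$ and $0$ otherwise. Expanding the products shows that $(\Phi,\Psi)$ represents $M+M'$, where
\[
M'(s_1,s_2)=\sum_{|I|\ge3\text{ odd}}\ \prod_{m\in I}\lambda_mx_m(s_1)y_m(s_2),\qquad
\nu(M')\le\sinh\theta-\theta\le\frac{\theta}{400}.
\]
It follows that $N(M)\le\sqrt e+K\sqrt\theta/20$. Taking the supremum over such $M$ gives $K\sqrt\theta\le\sqrt e+K\sqrt\theta/20$, so $K<2\beta$. This proves the first claim.

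For the second, subtract from $\Phi$ and $\Psi$ their averages over $s_1\sim\mu_1$ and $s_2\sim\mu_2$. This preserves \eqref{rep} and at most doubles the bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{weak}]
Apply Lemma~\ref{riesz} to $M_q$ with $\mu_j=q_j$. The functions are bounded by $\eta=4\beta\sqrt{\nu_q}$. Since $\Gamma\nu_q\le1/4$, we have $\eta\le1/5$ and $\nu_q\le1/3600$. So
\[
t_1=q_1(s_1)\bigl(1+\Phi(s_1,b_1)\bigr),\qquad t_2=q_2(s_2)\bigl(1+\Psi(s_2,b_2)\bigr)
\]
are kernels. By \eqref{rep}, the law of $S$ given any one $B^{(l)}$ is $q_1q_2(1+M_q)=q$. This gives (D1) and the independence hypothesis of Lemma~\ref{test}. The pair $(S,B)$ is independent of $(U_1,U_2)$, which gives (D2).

Next, $|p(s|b)-q_1q_2|\le(2\eta+\eta^2)q_1q_2$ and $q\ge(1-\nu_q)q_1q_2$. Therefore
\[
\chi^2\le\frac{(2\eta+\eta^2)^2}{1-\nu_q}\le5\eta^2\le\Gamma\nu_q ,
\]
and (D3) follows from Lemma~\ref{test}. The subtracted terms in \eqref{n1} and \eqref{n2} are at most
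\[
I(U_1,U_2,B;S)=I(B;S)\le\log(1+\chi^2)\le\Gamma\nu_q .
\]
Thus \eqref{w1} implies \eqref{n1} and \eqref{n2}, while \eqref{n3}--\eqref{n5} all reduce to \eqref{w2}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{strong}]
The matrix $M=(q-q_1q_2)-(q^\circ-q_1^\circ q_2^\circ)$ has zero row and column sums and tends to zero as $q\to q^\circ$. Apply Lemma~\ref{riesz} with uniform $\mu_j$, and replace the given kernels $t_j^\circ$ by
\[
t_1=t_1^\circ+q_1-q_1^\circ+\Phi,\qquad t_2=t_2^\circ+q_2-q_2^\circ+\Psi .
\]
These sum to one and converge uniformly to $t_j^\circ>0$, so they are kernels for $q$ near $q^\circ$. Property (D2) of the given design says that $\E[t_1^\circ t_2^\circ|A]=q^\circ$, and hence $\E[t_j^\circ|A]=q_j^\circ$. Consequently,
\[
p(s|a,b)=q^\circ-q_1^\circ q_2^\circ+(q_1+\Phi)(q_2+\Psi).
\]
This does not depend on $a$, so (D2) holds. Its mean given any one $B^{(l)}$ is $q$, so (D1) holds and $S$ is independent of each $B^{(l)}$. It converges uniformly to $q^\circ>0$, so $\chi^2\to0$ and Lemma~\ref{test} gives (D3).

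The conditional pmf of $S_2$ given $(u_1,a,b)$ also converges uniformly to its value in the given design. Hence $I(U_1,A,B;S_2|S_1)=H(S_2|S_1)-H(S_2|U_1,A,B)$ converges, and \eqref{n1} persists. So does \eqref{n2}. The other three inequalities are \eqref{w2}.
\end{IEEEproof}

\section{Proofs of Theorems~\ref{exact} and~\ref{strict}}

We use the following standard bound. On a semideterministic channel, any Markov chain $Z\to X^k\to(Y_1^k,Y_2^k)$ satisfies
\begin{equation}\label{sum}
H(Y_1^k|Z)+I(Z;Y_2^k)\le kC .
\end{equation}
To verify it, let $V(i)$ consist of $Z$, the outputs of receiver 1 before time $i$, and those of receiver 2 after time $i$. A telescoping sum gives
\[
H(Y_1^k|Z)-H(Y_2^k|Z)=\sum_i\bigl[H(Y_1(i)|V(i))-H(Y_2(i)|V(i))\bigr].
\]
Now add $H(Y_2^k)\le\sum_iH(Y_2(i))$ and apply \eqref{cap} to each letter.

\begin{IEEEproof}[Proof of Theorem~\ref{exact}]
For an admissible source, Fano's inequality gives $nH(S)\le I(S_2^n;Y_2^n)+H(Y_1^n|S_2^n)+o(n)$. Hence $H(S)\le C$ by \eqref{sum}.

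For the other direction, fix $r\in(r_-,r_+)$. We claim that some maximizer in \eqref{cap} has
\begin{equation}\label{inside}
H(Y_1|V)<r<H(Y_1).
\end{equation}
There are maximizers $p_0$ with $H(Y_1|V)<r$ and $p_1$ with $H(Y_1)>r$. Suppose that neither satisfies \eqref{inside}. Then $H(Y_1)\le r$ under $p_0$, so the two laws of $Y_1$ differ. Also, $H(Y_1|V)\ge r$ under $p_1$.

Mix $p_0$ and $p_1$ with weights $1-\theta$ and $\theta$, and include the mixing index in $V$. Then $H(Y_1|V)$ is affine in $\theta$, and $I(V;Y_2)$ is at least the average of its end values. So every mixture is a maximizer. At some $\theta_0\in(0,1]$ we have $H(Y_1|V)=r$. There $H(Y_1)>r$, by the choice of $p_1$ if $\theta_0=1$, and because $Y_1$ depends on the mixing index if $\theta_0<1$. A slightly smaller $\theta$ gives \eqref{inside}.

Apply Theorem~\ref{weak} with $A_1=U_1=Y_1$ and $A_2=U_2=V$, which are dependent by \eqref{inside}. Inequality \eqref{w2} reads $H(S)<C$. Since $I(S_1;S_2)\le\log(1+\nu_q)\le\nu_q$, it implies $H(S_2)<C-H(S_1)+\nu_q$. As $I(V;Y_2)=C-H(Y_1|V)$, both inequalities \eqref{w1} follow from
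\[
H(Y_1|V)+(\Gamma+1)\nu_q<H(S_1)<H(Y_1)-\Gamma\nu_q .
\]
This holds for all $H(S_1)$ in a neighborhood of $r$ once $\nu_q$ is small. Finitely many such neighborhoods cover $J$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{strict}]
\emph{Part a)}: Fix $k$, and suppose that a sequence of sources $q\to q^*$ satisfies the $k$-letter condition, with $V_j=(U_j,S_j^k)$. The right side of \eqref{h4} equals
\[
I(U_0,V_2;Y_2^k)+I(V_1;Y_1^k|U_0,V_2)-I(V_1;V_2|U_0,Y_1^k).
\]
By \eqref{sum} with $Z=(U_0,V_2)$, this is at most $kC-I(S_1^k;S_2^k|U_0,Y_1^k)$. Since $H(S)\to C$,
\begin{equation}\label{z1}
I(S_1^k;S_2^k|U_0,Y_1^k)\to0 .
\end{equation}

Next consider the triple $\bigl(I(S^k;U_0),\,H(S_1^k|U_0),\,H(S_2^k|S_1^k,U_0)\bigr)$, whose sum is $kH(S)$. By \eqref{gw} and \eqref{h3}--\eqref{h5}, it lies in $\mathcal M(W^k)$. After division by $k$ it lies in the capacity region of $W$, which is compact. Every limit point has sum $C$, so the hypothesis on the channel gives
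\begin{equation}\label{z2}
I(S^k;U_0)\to0 .
\end{equation}

By \eqref{z1} and \eqref{z2}, we can choose values $u_0$ along the sequence such that
\[
D(P_{S^k|U_0=u_0}\|q^k)+I(S_1^k;S_2^k|Y_1^k,U_0=u_0)\to0 .
\]
The conditional laws of $(S^k,Y_1^k)$ given $u_0$ lie in a fixed simplex, so a subsequence converges. In the limit, $S^k$ has law $(q^*)^{\otimes k}$, and $S_1^k,S_2^k$ are independent given $Y_1^k$. The matrix $(q^*)^{\otimes k}$ is then a sum of at most $|\mathcal Y_1|^k$ matrices of rank one. But its rank is $(\operatorname{rank}q^*)^k>|\mathcal Y_1|^k$, a contradiction.

\emph{Part b)}: Choose a compact interval $J\subset(r_-,r_+)$ with an interior point $r$. Note that $0<r<C\le\log m$. Fix a strictly positive pmf $\mu_1$ on $m$ letters with entropy $r$. Let $\mu_2$ run over a compact path of strictly positive pmfs whose entropy starts below $C-r$ and ends above it. Put
\[
q^*=\mu_1\mu_2^\top+\epsilon\bigl(\mathrm{Id}-\tfrac1m\mathbf1\mathbf1^\top\bigr).
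\]
For small $\epsilon>0$, this is a strictly positive pmf with marginals $\mu_1,\mu_2$ and $\nu_{q^*}<\nu_0$ along the whole path. By the intermediate value theorem, we may choose $\mu_2$ so that its entropy is $C$.

The rank of $q^*$ is $m$. Indeed, if $q^*z=0$, then multiplication by $\mathbf1^\top$ gives $\mu_2^\top z=0$. It follows that $z$ is constant, and hence zero.

By strict concavity of entropy, each neighborhood of $q^*$ contains a nonempty open set on which $H(S)<C$. If the neighborhood is small, Theorem~\ref{exact} and part a) both apply to this set.

\emph{Deterministic channels}: Let $\mathcal E$ be the edge set and $Y=(Y_1,Y_2)$. The expression in \eqref{cap} is at most $H(Y)$, with equality for $V=Y_2$. So $C=\log|\mathcal E|$. If the graph is not complete, the uniform law on $\mathcal E$ is not a product, and $r_-\le H(Y_1|Y_2)<H(Y_1)\le r_+$.

By Han's capacity theorem~\cite{Han} (see also~\cite{KC}), every triple in the capacity region satisfies, for some $p(u,x)$ and both $j$,
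\[
R_0\le I(U;Y_j),\qquad R_0+R_1+R_2\le I(U;Y_j)+H(Y|U)=H(Y)-I(U;Y|Y_j).
\]
If the sum equals $C$, then $Y$ is uniform on $\mathcal E$, and $p(u|y)$ is the same for any two edges that share a vertex. On a connected graph, $U$ is then independent of $Y$, so $R_0=0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{var}}

\emph{Part a)}: Repeat the construction of Section IV. Concatenate $X(1),\dots,X(n)$, and truncate the result or pad it with a fixed symbol to length $n'=n+\lceil n^{2/3}\rceil$. Let $\bar Y_j$ be the output of these $n'$ uses. Truncation is determined by $\ell^n$ and has probability $o(1)$ by Chebyshev's inequality.

Given any $\ell^n$ without truncation, $\bar Y_j$ splits into $Y_j(1),\dots,Y_j(n)$ and independent padding. Since $\ell^n$ is a function of $U_0^n$,
\begin{align*}
I(U_0^n,U_j^n;\bar Y_j)&\ge I(U_0^n,U_j^n;\bar Y_j|\ell^n)\ge nI(U_0,U_j;Y_j|\ell)-o(n),\\
I(U_j^n;\bar Y_j|U_0^n)&\ge nI(U_j;Y_j|U_0)-o(n).
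\end{align*}
The other estimates do not involve the channel. Append $n'+1-n=o(n)$ independent source letters and conclude as before.

\emph{Part b)}: Take $d=0$ and a constant carrier. Let a flag $\Lambda$ equal $1$ with probability $1/L$ and $0$ otherwise, and put $\ell=L\Lambda$. If $\Lambda=1$, use $L$ independent copies of the design for $T$ from Remark 1. If $\Lambda=0$, use blanks. Include $\Lambda$ in $U_0$. Each term of the condition in a) then differs from the corresponding term for $T$ by at most $H(\Lambda)$, which tends to zero.

\emph{Part c)}: Suppose that the condition holds for arbitrarily large $L$. Write $S$ for the $k$ source letters, $Y_j$ for the $m$ outputs, and $\Lambda$ for the vector of $k$ flags. Since $H(\Lambda)\to0$, we may include $\Lambda$ in $U_0$ at a cost of $o(1)$ in \eqref{h1}--\eqref{h5}. Define
\[
R=(R_0,R_1,R_2)=\bigl(I(S;U_0),\,H(S_1|U_0),\,H(S_2|U_0)\bigr).
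\]
Given a flag vector with $v\ge1$ ones, $S$ consists of $vL$ independent copies of $T$. The conditional version of $R$ therefore lies in $vL\,\mathcal G(T)$, and for $v=0$ it is zero. The mean of $vL$ is $k$, and $R_0\ge I(S;U_0|\Lambda)$. By convexity, $R\in k\mathcal G(T)$.

Let $\theta\to1$ be the probability that all flags vanish, and let $I'$ denote mutual information conditioned on this event. The output alphabets are fixed, and $S$ is constant on the event. Hence
\begin{align*}
I(U_0,V_j;Y_j)&\le\theta I'(U_0,V_j;Y_j)+o(1),\\
I(V_j;Y_j|U_0)&\le\theta I'(V_j;Y_j|U_0)+o(1),\\
I(V_1;V_2|U_0)&\ge\theta I'(V_1;V_2|U_0)+I(S_1;S_2|U_0).
\end{align*}
Also, $R_0+R_1+R_2=H(S)+I(S_1;S_2|U_0)$. Substitute these relations into \eqref{gw} and \eqref{h3}--\eqref{h5}. Then $R$ satisfies \eqref{mar} up to $o(1)$, with the right sides evaluated under the conditional law and multiplied by $\theta$.

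Because $R\in k\mathcal G(T)$, each left side of \eqref{mar} is at least $k\min_jH(T_j)>0$. The additive errors can thus be absorbed by scaling, and $(1-o(1))R\in\mathcal M(W^m)$. This region is compact and $k\mathcal G(T)$ is closed. A limit point of $R$ therefore lies in both, contrary to the hypothesis.

\end{document}
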